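# A Short Proof of Learnability in the Feature Deception Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who wants to mislead an attacker must first learn what attracts him. The main theorem of Shi et al. on the *feature deception problem (FDP)* says that a log-linear attacker with $m$ features can be learned uniformly from $m$ feature configurations and polynomially many attacks. We offer three things. (1) We give a short, self-contained proof of this theorem from a single one-sided tail bound. It replaces the factor $\alpha^4m^4$ in the sample complexity by $\alpha^2m^2$ and removes the number of targets from the logarithm. (2) We recover the data-poisoning and planning guarantees in a few lines each. (3) In an appendix, we determine the worst-case sample complexity up to a constant factor.

## 1 Introduction

An intruder usually surveys a network before he strikes. He sees operating systems, services and open ports, and picks a machine that suits him. A defender who controls these appearances can steer him toward a machine she can afford to lose. To do so, she has to infer his preferences from past attacks, and the inference must remain valid for configurations she has never deployed.

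Shi et al. [11] formalize this situation as the feature deception problem. Their main result (Theorem 1 of [11]) considers $n$ targets, $m$ features and $m$ configurations. It states that

$$
O\!\left(\frac{\alpha^4m^4}{\rho\epsilon^2}\log\frac{nm}{\delta}\right) \tag{1}
$$

attacks per configuration suffice to learn the attacker's score function everywhere within a factor $1+\epsilon$, with probability $1-\delta$. Here $\rho$ is the least attack probability, and $\alpha$ is the norm of the inverse of a matrix $A$ of feature differences. As usual, $\epsilon$ is bounded by a constant (see Section 6).

Their proof first estimates the whole attack distribution, using a lemma of Haghtalab et al. [6]. It then passes to the log-odds of two targets, and finally carries out a condition-number analysis of a linear system.

**Our Contributions.** We analyze the same estimator with neither the lemma nor the condition number. The observation is that "the empirical odds are too large" is a *linear* inequality in the attack counts. It says that a random walk with negative drift ends at or above zero, and one exponential moment bounds the chance of this. Exchanging the two targets gives the opposite tail and also rules out zero counts. The same moment handles data poisoning, which only moves the threshold for the walk. Table 1 compares the two proofs.

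| Step | Shi et al. [11] | This paper |
|---|---|---|
| Concentration | Imported lemma: two-sided bounds on all $n$ frequencies | One one-sided bound, proved in place |
| Error in the log-odds | Assembled from four frequency bounds | Bounded directly |
| Error in the weights | Bound on $\lVert A\rVert$, condition-number inequality, second use of $\lVert A^{-1}\rVert$ | Definition of $\alpha$ |
| Samples per configuration | $O\big(\frac{\alpha^4m^4}{\rho\epsilon^2}\log\frac{nm}{\delta}\big)$ | $O\big(\frac{\alpha^2m^2}{\rho\epsilon^2}\log\frac{2m}{\delta}\big)$ |

**Table 1.** The two proofs of the learning theorem.

## 2 The Feature Deception Problem

We recall the parts of the model in [11] that we need. We write $|\cdot|$ for the $L^1$ norm of a vector and $\|\cdot\|$ for the matrix norm it induces.

*Features.* There is a set $N$ of $n\ge2$ targets. A configuration $x=(x_r)_{r\in N}$ gives each target $r$ an observed feature vector $x_r\in[0,1]^m$.

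*Attacker strategies.* The attacker has a score function $f(z)=e^{w\cdot z}$, where $w\in\mathbb R^m$ is unknown. Facing $x$, he attacks $r$ with probability
$$D^x(r)=\frac{f(x_r)}{\sum_{j\in N}f(x_j)}.$$

*Defender strategies.* The defender picks $x$ from a feasible set whose form is irrelevant here. An attack on $r$ costs her $u_r\in[-1,1]$, so her expected loss is $U(x,f)=\sum_r D^x(r)u_r$.

*Data.* There are $m$ fixed configurations $x^1,\dots,x^m$. The defender records $K$ attacks on each, all independent. The number $\rho>0$ satisfies $D^{x^i}(r)\ge\rho$ for all $i$ and $r$.

*Feature differences.* For targets $s\ne t$, let $A^{st}$ be the $m\times m$ matrix whose $i$-th row is $x^i_s-x^i_t$. As in [11], at least one of these matrices is assumed invertible, and $\alpha$ is the least value of $\|(A^{st})^{-1}\|$. Fix a pair $s,t$ attaining it and put $A=A^{st}$. We have $\alpha\ge1$, since the first row of $A$ has entries in $[-1,1]$ and has inner product $1$ with the first column of $A^{-1}$.

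## 3 Learning the Attacker's Score Function

Let $p_i$ and $q_i$ be the probabilities of an attack on $s$ and on $t$ under $x^i$. Let $S_i$ and $T_i$ be the corresponding observed counts, and set
$$
b_i=\ln\frac{p_i}{q_i},\qquad \hat b_i=\ln\frac{S_i}{T_i}.
$$
The form of $f$ gives $Aw=b$. The estimator of [11] is $\hat w=A^{-1}\hat b$, with $\hat f(z)=e^{\hat w\cdot z}$. It is defined whenever all the counts are positive.

**Theorem 1.** *Let $\epsilon>0$, $0<\delta<1$ and*
$$
K\ \ge\ \frac{8(1+\epsilon)^2\alpha^2m^2}{\rho\epsilon^2}\ln\frac{2m}{\delta}.
$$
*With probability at least $1-\delta$, the estimator is defined and*
$$
\frac1{1+\epsilon}\le\frac{f(z)}{\hat f(z)}\le1+\epsilon\qquad\text{for all }z\in[0,1]^m .
$$

*Proof.* Let $0<\eta<1$. Fix a configuration and drop its index. The variable $Y=(1-\eta)S/p-T/q$ is a sum of $K$ independent copies of a step $Z$, which equals $(1-\eta)/p$ with probability $p$, equals $-1/q$ with probability $q$, and is $0$ otherwise. Thus
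$$\mathbb EZ=-\eta,\qquad \mathbb EZ^2\le2/\rho,\qquad |Z|\le1/\rho.$$
Since $e^y\le1+y+y^2$ on $[-1,1]$, for $0<\lambda\le\rho$ we have
$$
\mathbb E\,e^{\lambda Y}\le\left(1-\lambda\eta+2\lambda^2/\rho\right)^K\le e^{K(2\lambda^2/\rho-\lambda\eta)}. \tag{2}
$$
Markov's inequality with $\lambda=\rho\eta/4$ gives $\Pr[Y\ge0]\le e^{-K\rho\eta^2/8}$. The same holds with $s$ and $t$ exchanged. So, except with probability at most $2e^{-K\rho\eta^2/8}$,
$$
(1-\eta)\frac Sp<\frac Tq\qquad\text{and}\qquad(1-\eta)\frac Tq<\frac Sp. \tag{3}
$$
These inequalities force $S,T>0$, and they say that $|\hat b_i-b_i|<-\ln(1-\eta)$.

Now take $\eta=\frac{\epsilon}{(1+\epsilon)\alpha m}$. By a union bound, (3) holds for all $m$ configurations with probability at least $1-\delta$. In that case every $z\in[0,1]^m$ satisfies
$$
\left|\ln\frac{\hat f(z)}{f(z)}\right|\le|\hat w-w|\le\alpha|\hat b-b|\le-\alpha m\ln(1-\eta)\le-\ln(1-\alpha m\eta), \tag{4}
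$$
where the last step is Bernoulli's inequality with exponent $\alpha m\ge1$. The right-hand side equals $\ln(1+\epsilon)$. ∎

Since $\alpha m\ge1$ and $n\ge2$, Theorem 1 implies the bound (1). The proof treats the rows of $A$ separately, so it also covers the extension in [11] where each configuration has its own set of targets and its own pair $(s^i,t^i)$. It uses the lower bound $\rho$ only for the two chosen targets.

Next, suppose the attacker tampers with the data. We recover Theorem 2 of [11], with the same contamination level and the same error, from the smaller sample.

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta<1$ and $K\ge\frac{128\alpha^2m^2}{\rho\epsilon^2}\ln\frac{2m}\delta$. Suppose that the attacker, after seeing all the data, changes at most a fraction $\gamma\le\frac{\epsilon\rho}{4\alpha m}$ of the recorded attacks for each configuration. With probability at least $1-\delta$, the estimator computed from the altered data is defined and is within a factor $1+3\epsilon$ of $f$ on $[0,1]^m$.*

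*Proof.* Take $\eta=\frac{3\epsilon}{4\alpha m}$, and define $Y$ as above from the unaltered data. The changes move $Y$ by at most $2\gamma K/\rho\le2\eta K/3$. By Markov's inequality and (2) with $\lambda=\rho\eta/12$,
$$
\Pr[Y\ge-2\eta K/3]\le e^{K(2\lambda^2/\rho-\lambda\eta/3)}=e^{-K\rho\eta^2/72}\le\frac{\delta}{2m}.
$$
By symmetry and a union bound, with probability at least $1-\delta$ the altered counts satisfy (3) for every configuration. Then (4) holds, and its right-hand side is $-\ln(1-3\epsilon/4)\le\ln(1+3\epsilon)$. ∎

## 4 Planning with the Learned Score Function

The defender learns $\hat f$ in order to plan against it. Theorem 6 of [11] shows that this adds at most $8\epsilon$ to her loss when $\epsilon\le1/4$. That guarantee also has a short proof, valid for all positive score functions.

**Theorem 3.** *Suppose $\frac1{1+\epsilon}\le f/\hat f\le1+\epsilon$ on $[0,1]^m$. Then $|U(x,\hat f)-U(x,f)|\le2\epsilon$ for every $x$. A feasible configuration within $\xi$ of optimal against $\hat f$ is within $4\epsilon+\xi$ of optimal against $f$.*

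*Proof.* Write $U=U(x,f)$. Since $\sum_r f(x_r)(u_r-U)=0$,
$$
U(x,\hat f)-U=\frac{\sum_r\big(\hat f(x_r)-f(x_r)\big)(u_r-U)}{\sum_r\hat f(x_r)} .
$$
The first claim follows from $|\hat f-f|\le\epsilon\hat f$ and $|u_r-U|\le2$. For the second, apply the first to the chosen configuration and to any feasible competitor. ∎

## 5 Related Work

*Learning in Stackelberg games.* The closest work is that of Shi et al. [11]. The model, the parameter $\alpha$, the estimator and the original forms of Theorems 1–3 are theirs, and we know of no other published proof of their learning theorem. They build on Haghtalab et al. [6], who learn a boundedly rational attacker from three defender strategies by approximating each attack probability multiplicatively. Wu et al. [12] also use multiplicative approximation of the response distribution, to recover a follower's utilities. Our proof skips this intermediate goal.

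*Estimating logit models.* Fitting a linear model to empirical log-odds goes back to Berkson [1]. For pairwise comparisons, Hendrickx et al. [7] give a finite-sample analysis of such an estimator, and Saha and Rajkumar [10] treat items with features. Li and Xu [9] analyze maximum likelihood under fixed pairwise designs through a fixed-point localization argument, and prove minimax lower bounds. Yu et al. [13] compare two choice counts by conditioning on their sum and applying Chernoff bounds in two stages.

*Probabilistic tools.* The tools we use are classical. Turning a statement about a ratio into one about a linear combination is Fieller's device [5], and (2) is the exponential moment method of Bernstein and Chernoff [2,3]. The lower bound in Appendix A combines a standard change of measure with a count of Hamming balls, in the spirit of [4].

## 6 Discussion

We close with three remarks on scope.

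First, our two changes to the original proof play different roles. Dropping the condition number is what lowers the exponents of $\alpha$ and $m$, and it would do so in the original proof as well. The random walk is what removes the imported lemma, the passage from frequencies to odds, and the separate extremal analysis for poisoning.

Second, reading (1) with bounded $\epsilon$ does not weaken the result of [11]. Its proof ends by using $e^{\epsilon/2}\le1+\epsilon$, which fails for $\epsilon\ge3$, and (1) is false for unrestricted $\epsilon$. To see this, take one feature, two targets with values $1/\alpha$ and $0$, $\epsilon=\alpha^4$ and $w=\pm\ln(2+\epsilon)$. A successful learner must identify the sign of $w$. As $\alpha\to\infty$, the two attack distributions merge, while (1) stays bounded for fixed $\delta$. Theorem 1 holds for every $\epsilon>0$.

Third, Appendix A shows that for small $\epsilon$ the short proof loses at most a logarithmic factor in the worst case. Particular configurations with the same $\alpha$ may need fewer samples.

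## A The Optimal Sample Complexity

The proofs above do not depend on this appendix. Theorem 1 asks every log-odds error to be small, whereas only their sum matters. Using this gives the optimal rate.

**Theorem 4.** *For $0<\epsilon\le1$ and $0<\delta<1$, the conclusion of Theorem 1 also holds when*
$$K\ge\frac{512\,\alpha^2m}{\rho\epsilon^2}\left(m\ln8+\ln\frac1\delta\right).$$

*Proof.* Let $\Delta_i=|\hat b_i-b_i|$, with $\Delta_i=\infty$ if $S_iT_i=0$. For $0<y\le1$ we have $-\ln(1-y/2)\le y$, so (3) with $\eta=y/2$ gives
$$\Pr[\Delta_i\ge y]\le2e^{-K\rho y^2/32}.$$
This bound is trivially true for $y=0$ as well.

Put $h=\frac{\epsilon}{4\alpha m}$. If $\sum_i\Delta_i\ge2mh$, then $\sum_i\lfloor\Delta_i/h\rfloor\ge m$. So there are nonnegative integers $k_1,\dots,k_m$ with sum $m$ such that $\Delta_i\ge k_ih$ for all $i$. There are $\binom{2m-1}{m}\le4^m$ tuples with sum $m$, and each has $k_ih\le1$ and $\sum_ik_i^2\ge m$. The $\Delta_i$ are independent, so
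$$
\Pr\Big[\sum_i\Delta_i\ge2mh\Big]\le4^m\cdot2^m e^{-K\rho h^2m/32}\le\delta .
$$
Outside this event, $|\hat w-w|\le2\alpha mh=\epsilon/2\le\ln(1+\epsilon)$. ∎

**Theorem 5.** *Let $m\ge1$, $n\ge2$, $\alpha\ge1$, $0<\epsilon\le1/16$ and $0<\delta\le1/4$, and put $\rho=1/(3n)$. There are $m$ configurations with parameter $\alpha$, and a family of attackers whose attack probabilities are all at least $\rho$, with the following property. Any learner that achieves uniform multiplicative error $\epsilon$ with probability at least $1-\delta$ against each attacker in the family needs*
$$K=\Omega\!\left(\frac{\alpha^2m}{\rho\epsilon^2}\Big(m+\ln\frac1\delta\Big)\right).$$

*Proof.* In configuration $x^i$, give feature $i$ of target $1$ the value $1/\alpha$, and set all other values to $0$. The invertible difference matrices are $\pm I/\alpha$, so the parameter is $\alpha$. Let $\theta=16\epsilon/m$, and for $v\in\{0,1\}^m$ let attacker $v$ have weights $\theta v$. All scores lie in $[1,e]$, so all attack probabilities are at least $\rho$. Let $P_v$ be the joint law of the data and the learner's randomness. Let $G_v$ be the event that the output is within a factor $1+\epsilon$ of attacker $v$'s score function everywhere.

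Suppose one output is accurate for both $v$ and $v'$. Then $\theta|(v-v')\cdot z|\le2\epsilon$ for all $z\in[0,1]^m$. Taking $z$ to indicate the positive coordinates of $v-v'$, and then the negative ones, gives $|v-v'|\le m/4$. This has two consequences:

- The events for the all-zero and all-one vectors are disjoint, so $P_{\mathbf 0}(G_{\mathbf 1})\le\delta$.
- Each output is accurate for at most a fraction $e^{-m/8}$ of all $v$, by Hoeffding's bound $\Pr[\mathrm{Bin}(m,\frac12)\le\frac m2-\tau]\le e^{-2\tau^2/m}$ for $\tau\ge0$ [8]. Averaging, $P_{\mathbf 0}(G_v)\le e^{-m/8}$ for some $v$.

Hence some $v$ has $P_{\mathbf 0}(G_v)\le e^{-L}$, where $L=\max\{m/8,\ln(1/\delta)\}\ge\ln4$.

Put $a=\theta/\alpha\le1$. Under $P_{\mathbf 0}$ attacks are uniform, and the likelihood ratio of a single attack has second moment at most
$$
\frac{n(e^{2a}+n-1)}{(e^a+n-1)^2}=1+\frac{(n-1)(e^a-1)^2}{(e^a+n-1)^2}\le1+\frac{4a^2}{n}.
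$$
By independence of the $Km$ attacks and the Cauchy–Schwarz inequality,
$$
\frac12\le P_v(G_v)^2\le P_{\mathbf 0}(G_v)\,e^{4Kma^2/n}\le e^{4Kma^2/n-L}.
$$
Thus $4Kma^2/n\ge L-\ln2\ge L/2$, which gives $K\ge\dfrac{\alpha^2mnL}{2048\,\epsilon^2}$. ∎
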